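# Wavelet-Based Density Deconvolution under a Covariance Condition: A Short Proof of the Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $Y_i=X_i+\epsilon_i$, where $(X_i)$ is stationary with density $f$ on $[0,1]$. The errors are i.i.d. and independent of $(X_i)$, and their known characteristic function has modulus at least $c(1+t^2)^{-\delta/2}$. We give a short proof of Hosseinioun's theorem that, under a condition on sums of covariances, the linear Meyer wavelet estimator attains the rate $n^{-2s/(2s+2\delta+1)}$ over Besov balls $B^s_{p,r}$ with $p\ge2$. The proof rests on Bessel's inequality and one conditional expectation. It needs no decay estimate for the deconvolved wavelets and no bound on any marginal or joint density. The original statement also allows $p<2$. We show that it is false there, and give a corrected bound for $s>1/p-1/2$.

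## Keywords

Additive Noise, Bessel's Inequality, Density Estimation, Dependent Sequence, Meyer Wavelet

## 1. Introduction

Suppose that a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ is observed only through
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n.$$
The errors are i.i.d. with known density $g$ and are independent of $(X_i)$. The problem is to recover the density $f$ of $X_0$. For independent data, wavelet methods were developed by Pensky and Vidakovic [1] and by Fan and Koo [2]. For strongly mixing data, see Chesneau [3].

Hosseinioun [4, Theorem 3.1] states that the linear wavelet estimator keeps its i.i.d. rate under a covariance condition, provided that $f$ and the joint densities of the observations satisfy uniform bounds. At resolution level $l$, the proof there uses the covariance condition for lags of at least $2^l$. The work lies in the shorter lags. They are handled by combining the joint density bound with a spatial decay estimate for the deconvolved scaling function, imported from [2, Lemma 6]. Estimates of that kind come from integration by parts and call for conditions on the derivatives of the Fourier transform of $g$.

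We remove this step. At every nonzero lag the noise averages out, and Bessel's inequality bounds the total covariance of the coefficients by $2^{l+1}$, whatever the dependence. The first $2^{2l\delta}$ lags together therefore cost no more than the bound for lag zero, which Bessel's inequality also supplies. The decay lemma and both boundedness assumptions become unnecessary.

The closest earlier work is that of Comte, Dedecker and Taupin [5, Proposition 4.1]. They show that the dependence term in the risk is free of the noise, and point out that it can thus be allowed to grow. See also Butucea and Comte [6, Proposition 2.2]. The bound in [5] is not the theorem of [4]: it concerns the Shannon basis and involves integrals over $t$ of $|\mathrm{Cov}(e^{itX_0},e^{itX_m})|$, whereas [4] assumes a bound on wavelet covariances. We borrow the cancellation of the noise but need no frequency-by-frequency covariance estimate for the main theorem. Our use of Bessel's inequality is standard for projection estimators; compare [7].

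Section 2 defines the estimator. Section 3 states the theorem and compares it with [4]. Section 4 treats mixing sequences, and Section 5 contains the proofs.

## 2. Estimation Procedure

Write $\tilde g(t)=\int g(x)e^{-itx}dx$. We assume throughout that, for some $c,\delta>0$,
$$|\tilde g(t)|\ge c(1+t^2)^{-\delta/2},\qquad t\in\mathbb R,\tag{1}$$
and we put $D=2\cdot41^\delta/c^2$. The standing assumption in [4] is $\delta>1$.

As in [4, Theorem 3.1], $\phi$ is the real Meyer scaling function, with associated wavelet $\psi$. Thus $\tilde\phi$ is smooth, is bounded by $1$, equals $1$ on $[-2\pi/3,2\pi/3]$ and vanishes outside $[-4\pi/3,4\pi/3]$.

The density $f$ lives on $[0,1]$, and we treat the boundary in the usual way, by periodization (see [8]). Remark 5.1 covers the estimator without periodization. For $k\in\Lambda_j=\{0,\dots,2^j-1\}$, let $\phi_{j,k}$ and $\psi_{j,k}$ be the 1-periodizations of $2^{j/2}\phi(2^jx-k)$ and $2^{j/2}\psi(2^jx-k)$. For each $l\ge0$, the $\phi_{l,k}$ and the $\psi_{j,k}$ with $j\ge l$ form an orthonormal basis of $L_2[0,1]$ [9].

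Let $\alpha_{l,k}$ and $\beta_{j,k}$ be the coefficients of $f$ in this basis, and let $\beta_j=(\beta_{j,k})_{k\in\Lambda_j}$. For $s>0$ and $1\le p,r\le\infty$, the Besov ball $B^s_{p,r}(M)$ consists of the $f\in L_2[0,1]$ with
$$|\alpha_{0,0}|+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_p\big)_{j\ge0}\Big\|_{\ell_r}\le M.$$

Put $L=2^l$. Because $\tilde\phi$ has compact support, the Fourier series of $\phi_{l,k}$ is finite:
$$\phi_{l,k}(x)=\sum_{|\nu|<L}a_{k,\nu}\,e^{2\pi i\nu x},\qquad a_{k,\nu}=L^{-1/2}\,\tilde\phi(2\pi\nu/L)\,e^{-2\pi i\nu k/L}.\tag{2}$$
Its deconvolved version is the real function
$$u_{l,k}(y)=\sum_{|\nu|<L}a_{k,\nu}\,\frac{e^{2\pi i\nu y}}{\tilde g(-2\pi\nu)}.\tag{3}$$
This is the periodic form of the function denoted by $(H_l\phi)_{l,k}$ in [4]. The linear wavelet estimator is
$$\hat f=\sum_{k\in\Lambda_l}\hat\alpha_{l,k}\phi_{l,k},\qquad \hat\alpha_{l,k}=\frac1n\sum_{i=1}^nu_{l,k}(Y_i).\tag{4}$$

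## 3. Optimality Results

The risk is $\mathrm{MISE}(\hat f)=E\|\hat f-f\|_2^2$. Dependence enters through
$$R_m=\sum_{k\in\Lambda_l}\mathrm{Cov}\big(u_{l,k}(Y_0),u_{l,k}(Y_m)\big),\qquad m\ge0.$$

**Theorem 3.1.** *Assume (1). Let $f\in B^s_{p,r}(M)$, where $1\le p,r\le\infty$ and $s':=s-(1/p-1/2)_+>0$. Fix $n\ge1$ and $L=2^l$. Suppose that, for some $A\ge0$ and some integer $q$ with $1\le q\le L^{2\delta}$,*
$$\sum_{m=q}^NR_m\le AL^{2\delta+1}\qquad\text{whenever }q\le N<n.\tag{5}$$
*Then*
$$\mathrm{MISE}(\hat f)\le(D+4+2A)\frac{L^{2\delta+1}}n+\frac{M^2}{1-4^{-s'}}\,L^{-2s'}.\tag{6}$$
*In particular, if $p\ge2$, $L\asymp n^{1/(2s+2\delta+1)}$ and $A$ does not depend on $n$, then*
$$\mathrm{MISE}(\hat f)\le Cn^{-2s/(2s+2\delta+1)}\tag{7}$$
*with $C$ independent of $n$.*

For $p<2$ and $s'>0$, the bound (6) gives (7) with $s'$ in place of $s$, both in the rate and in the choice of $L$.

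Theorem 3.1 contains the theorem of [4] for $p\ge2$, which is the range used in the proof given there. The hypotheses of [4] are:

- **(a)** $\sum_{m=0}^NR_m\le AL^{2\delta}$, with one constant for all $N\ge1$ and all $l$.
- **(b)** $f$ is bounded, and the joint density of $(Y_0,Y_m)$ differs from the product of its marginals by a bounded amount, uniformly in $m\ne0$.

Since $R_0\ge0$, hypothesis (a) implies (5) with $q=1$, for every $\delta>0$. Hypothesis (b) is not needed.

As printed, (a) is more restrictive than the applications in [4] allow. For i.i.d. uniform $X_i$ and Laplace noise with $\delta=2$, it fails because
$$R_0=\sum_{\nu\ne0}|\tilde\phi(2\pi\nu/L)|^2(1+4\pi^2\nu^2)^2\asymp L^{2\delta+1}.$$
What [4] actually uses, in its inequality (11), is a condition on the long lags alone:

- **(a′)** $\sum_{m=L}^n\big|\mathrm{Cov}(u_{l,k}(Y_0),u_{l,k}(Y_m))\big|\le AL^{2\delta}$ for every $k\in\Lambda_l$.

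Summing over $k$ gives (5) with $q=L$. This choice is admissible when $\delta\ge1/2$, hence throughout the range $\delta>1$ of [4]. So this version of the theorem is covered too, again without (b).

The next result shows that the printed range $p\ge1$ cannot be kept. It also shows that the signed inequality (a) is insufficient if it is imposed only at $N=n$. It plays no part in the proof of Theorem 3.1.

**Proposition 3.2.** *Take $g(x)=e^{-|x|}/2$, $\delta=5/2$ and $s=2$, so that (1) holds and $2s+2\delta+1=10$. Define $l=l(n)$ by $2^{10l}\le n<2^{10(l+1)}$.*

*(i) For every $1\le p<2$ and $r\ge1$, there is an i.i.d. sequence with density in some $B^2_{p,r}(M)$ for which (a) and (b) hold but (7) fails.*

*(ii) There is a stationary sequence with $f=1$ for which (b) holds and the inequality in (a) holds at every pair $(N,l)=(n,l(n))$, but (7) fails.*

## 4. Applications

Let $\mathcal P=\sigma(Y_i:i\le0)$ and $\mathcal F_m=\sigma(Y_i:i\ge m)$. Under (1), each proposition below gives (5) with $q=1$, for all $n$ and $l$. The rate (7) follows for $f\in B^s_{p,r}(M)$ with $p\ge2$ and $L\asymp n^{1/(2s+2\delta+1)}$.

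### 4.1. Application to the Strong Mixing Dependence

Let $\alpha(m)$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\mathcal P$ and $G\in\mathcal F_m$.

**Proposition 4.1.** *If $\sum_{m\ge1}\alpha(m)<\infty$, then (5) holds with $q=1$ and $A=32D\sum_{m\ge1}\alpha(m)$.*

The argument in [4] uses the stronger condition $\sum m^\gamma\alpha(m)^\gamma<\infty$ for some $\gamma\in(0,1)$. For the Shannon basis, plain summability already appears in [5, Remark 4.1].

### 4.2. Application to the ρ-Mixing Dependence

Let $\rho(m)$ be the supremum of $|\mathrm{corr}(V,W)|$ over $V\in L_2(\mathcal P)$ and $W\in L_2(\mathcal F_m)$.

**Proposition 4.2.** *If $\sum_{m\ge1}\rho(m)<\infty$, then (5) holds with $q=1$ and $A=D\sum_{m\ge1}\rho(m)$.*

### 4.3. Application to the β-Mixing Dependence

Let $\beta(m)$ be the supremum of $\frac12\sum_{i,j}|P(F_i\cap G_j)-P(F_i)P(G_j)|$ over finite partitions $(F_i)$ in $\mathcal P$ and $(G_j)$ in $\mathcal F_m$.

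**Proposition 4.3.** *If $\sum_{m\ge1}\beta(m)<\infty$, then (5) holds with $q=1$ and $A=16D\sum_{m\ge1}\beta(m)$.*

## 5. Proofs

**Proof of Theorem 3.1.** In the Euclidean space $\mathbb R^L$, put
$$\Phi(x)=(\phi_{l,k}(x))_k,\qquad U(y)=(u_{l,k}(y))_k,\qquad\theta=(\alpha_{l,k})_k,\qquad\hat\theta=\frac1n\sum_{i=1}^nU(Y_i).$$

The $\phi_{l,k}$ are orthonormal, hence so are their coefficient vectors $(a_{k,\nu})_{|\nu|<L}$. Bessel's inequality, applied to (2) and (3), gives for all real $x$ and $y$
$$|\Phi(x)|^2\le\sum_{|\nu|<L}1\le2L,\qquad|U(y)|^2\le\sum_{|\nu|<L}|\tilde g(2\pi\nu)|^{-2}\le DL^{2\delta+1}.\tag{8}$$
The last step uses (1) and $1+4\pi^2\nu^2\le41L^2$.

Since $Ee^{2\pi i\nu\epsilon_0}=\tilde g(-2\pi\nu)$, we have $EU(x+\epsilon_0)=\Phi(x)$. Hence $EU(Y_i)=\theta$ and $R_m=E\langle U(Y_0),U(Y_m)\rangle-|\theta|^2$. By (8), $R_0\le DL^{2\delta+1}$. For $m\ge1$, condition on $(X_0,X_m)$ and average over the two independent errors:
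$$R_m=E\langle\Phi(X_0),\Phi(X_m)\rangle-|\theta|^2\le2L.\tag{9}$$

By (9) and (5), for every $N<n$,
$$\sum_{m=1}^NR_m\le2Lq+AL^{2\delta+1}\le(2+A)L^{2\delta+1}.$$
Stationarity now gives
$$E|\hat\theta-\theta|^2=\frac1{n^2}\sum_{i,j=1}^nR_{|i-j|}=\frac{R_0}n+\frac2{n^2}\sum_{N=1}^{n-1}\sum_{m=1}^NR_m\le(D+4+2A)\frac{L^{2\delta+1}}n.\tag{10}$$

Finally, $\mathrm{MISE}(\hat f)=E|\hat\theta-\theta|^2+\sum_{j\ge l}\|\beta_j\|_2^2$ by Parseval's identity. As $\beta_j$ has $2^j$ entries,
$$\|\beta_j\|_2\le2^{j(1/2-1/p)_+}\|\beta_j\|_p\le M2^{-js'}.$$
Summing the geometric series proves (6). For $p\ge2$ we have $s'=s$, and (7) follows by substitution. ∎

**Proof of Proposition 3.2.** Here $\tilde g(t)=(1+t^2)^{-1}$, so (1) also holds with exponent $2$. By (8), $R_0\le CL^5=CL^{2\delta}$. The bound (7) would say that $\mathrm{MISE}(\hat f)=O(L^{-4})$. We use $\int_0^1\psi_{j,0}=0$ and $\|\psi_{j,0}\|_\infty\le C2^{j/2}$.

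(i) Now $s'=5/2-1/p\in[3/2,2)$. For small $\eta>0$,
$$f=1+\eta\sum_{j\ge1}j^{-2}2^{-js'}\psi_{j,0}$$
is a bounded density in some $B^2_{p,r}(M)$. Take the $X_i$ i.i.d. with this density. Then (b) holds, and (a) holds because $R_m=0$ for $m\ge1$. For $l\ge1$ the squared bias is at least $\eta^2l^{-4}L^{-2s'}$, which is not $O(L^{-4})$.

(ii) Independently for each $j\ge0$, define a stationary sequence of signs $(\xi^j_i)_{i\in\mathbb Z}$ as follows. Cut $\mathbb Z$ into blocks of length $2^{10(j+1)}$, with a uniformly random offset. Give each block an independent fair sign. Put that sign on the first half of the block and its opposite on the second half.

Given all the signs, let the $X_i$ be independent with densities
$$1+\eta\sum_{j\ge0}2^{-j}\xi_i^j\,\psi_{j,0},$$
where $\eta>0$ is so small that these functions take values in $[0,2]$. Then $(X_i)$ is stationary and $f=1$. For $m\neq 0$ the joint density of $(X_0,X_m)$ is at most $4$, and hence so is that of $(Y_0,Y_m)$. Thus (b) holds.

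The function $\psi_{j,0}$ lies in the span of the $\phi_{l,k}$ if $j<l$, and is orthogonal to it otherwise. The identity in (9) therefore gives
$$R_m=\eta^2\sum_{j<l}4^{-j}E(\xi_0^j\xi_m^j),\qquad m\ge1.$$
If $j<l=l(n)$, the block containing $0$ lies inside $[-n,n]$. Its entries sum to zero, and the other blocks have independent signs. So $\sum_{|m|\le n}E(\xi_0^j\xi_m^j)=0$, that is, $\sum_{m=1}^nE(\xi_0^j\xi_m^j)=-1/2$. Hence $\sum_{m=0}^nR_m\le R_0\le CL^{2\delta}$.

Now take $n=2^{10l}$ with $l\ge1$, and $j=l-1$. Given the signs, $\int_0^1(\hat f-f)\psi_{j,0}$ has mean $\eta2^{-j}n^{-1}\sum_{i=1}^n\xi_i^j$. The set $\{1,\dots,n\}$ meets two consecutive blocks in $T$ and $n-T$ points, with $T$ uniform on $\{0,\dots,n-1\}$. The two partial sums equal $\pm\min(T,n-T)$ with independent fair signs, and $E\min(T,n-T)=n/4$. By Jensen's inequality,
$$\mathrm{MISE}(\hat f)\ge\eta^24^{-j}n^{-2}\cdot2(n/4)^2=\tfrac12\eta^2L^{-2},$$
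which is not $O(L^{-4})$. ∎

**Proof of Proposition 4.1.** Insert (3) into the definition of $R_m$, with the convention $\mathrm{Cov}(V,W)=E(V\overline W)-EV\,E\overline W$:
$$R_m=\sum_{|\nu|,|\nu'|<L}\Big(\sum_ka_{k,\nu}\overline{a_{k,\nu'}}\Big)\frac{\mathrm{Cov}(e^{2\pi i\nu Y_0},e^{2\pi i\nu'Y_m})}{\tilde g(-2\pi\nu)\,\tilde g(2\pi\nu')}.$$
By (2), the inner sum has modulus at most $1$ and vanishes unless $\nu\equiv\nu'\pmod L$. This leaves at most $4L$ terms. In each, the reciprocal of the denominator has modulus at most $DL^{2\delta}/2$.

The classical covariance inequality [10] states that $|\mathrm{Cov}(V,W)|\le4\alpha(m)$ for real variables bounded by $1$ and measurable with respect to $\mathcal P$ and $\mathcal F_m$ respectively. Splitting into real and imaginary parts gives $16\alpha(m)$ for complex variables. Therefore $|R_m|\le32D\alpha(m)L^{2\delta+1}$, and we sum over $m$. ∎

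**Proof of Proposition 4.2.** Applying the definition of $\rho(m)$ to each $k$ gives $|R_m|\le\rho(m)R_0\le D\rho(m)L^{2\delta+1}$. ∎

**Proof of Proposition 4.3.** The partitions $\{F,F^c\}$ and $\{G,G^c\}$ show that $2\alpha(m)\le\beta(m)$. Apply Proposition 4.1. ∎

**Remark 5.1 (no periodization).** Suppose that the wavelets are kept on $\mathbb R$, and that $k$ ranges, in (4) and in $R_m$, over any set $\Lambda$ with $\Lambda_l\subset\Lambda\subset\mathbb Z$. The sums over $\nu$ in (2), (3) and (8) become integrals over $(-L,L)$, and $u_{l,k}$ is exactly $(H_l\phi)_{l,k}$. The proof of (10) under (5) is unchanged.

The squared bias is still $O(L^{-2s})$ if $f$ vanishes outside $[0,1]$ and lies in a ball of $B^s_{p,r}(\mathbb R)$ with $p\ge2$. To see this, fix an integer $d>s$ and let $\Delta_h^d$ be the $d$-th difference with step $h$. For $f\in L_p(\mathbb R)$, the conditions
$$\|\beta_j\|_p=O(2^{-j(s+1/2-1/p)})\qquad\text{and}\qquad\|\Delta_h^df\|_p=O(|h|^s)$$
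are equivalent [9, 11]. By Hölder's inequality and the compact support, the second holds with $p=2$. Hence $\sum_{j\ge l}\|\beta_j\|_2^2=O(L^{-2s})$.

It remains to bound the omitted scaling coefficients. On $[0,h)$ we have $f=\pm\Delta^d_{-h}f$, so $\int_0^hf^2\le Ch^{2s}$. The Cauchy–Schwarz inequality and the rapid decay of $\phi$ give
$$\sum_{k<0}\alpha_{l,k}^2\le\|\phi\|_1\int_0^1f(x)^2\sum_{k<0}|\phi(Lx-k)|\,dx\le C\sum_{i\ge1}i^{-2s-2}\int_0^{i/L}f^2\le C'L^{-2s}.$$
The indices $k\ge L$ are treated symmetrically. So (7) holds for this estimator as well.
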